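\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator\In{In}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Median Argument for Amortized Averaging Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charron-Bost, F\"ugger, and Nowak proved that $n$ processes that know $n$, start
with values in $[0,1]$, and communicate in synchronous rounds over changing rooted
graphs reach $\varepsilon$-agreement in $(n-1)\lceil\log_2\frac1\varepsilon\rceil$
rounds with the amortized midpoint algorithm. We give a simpler proof of this
theorem and of its general form for $\varrho$-safe averaging algorithms, with the
same bounds. List the values of the $n$ processes, and append the value of a root
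for each of the $n-1$ rounds of a gathering phase. A single flooding count shows
that the median of these $2n-1$ numbers lies in the range of the values gathered
by every process. Contraction and validity then follow from one chain of
inequalities. The proof uses neither graph products nor the reduction to nonsplit
graphs, and it never compares two processes.
\end{abstract}

\section{Introduction}

In the \emph{approximate consensus} problem, each of $n$ processes holds a number
in $[0,1]$, and all must output numbers that differ by at most $\varepsilon$ and
stay in the range of the inputs. We consider it in synchronous dynamic networks
that are \emph{rooted}: in each round some process has a path to all others, but
this process and these paths may be different in the next round.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN15b} introduced \emph{amortized
averaging algorithms} for this setting. Processes, which know $n$, relay their
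values for $n-1$ rounds, average what they have gathered, and start again. The main
theorem of that paper~\cite[Theorem~7]{CBFN15b} concerns \emph{$\varrho$-safe}
averages, which keep a relative distance of at least $\varrho$ from both ends of
the gathered range. It states that
\[
(n-1)\Big\lceil\log_{\frac1{1-\varrho}}\tfrac1\varepsilon\Big\rceil
\]
rounds then suffice. The midpoint rule has $\varrho=1/2$, and so its decision time
is linear in $n$~\cite[Theorem~9]{CBFN15b}. F\"ugger, Nowak, and
Schwarz~\cite{FNS21} later showed that this is asymptotically optimal when all
rooted graphs may occur.

The known proof is a reduction. It first represents $n-1$ rounds by the product of
their graphs. It then invokes an earlier result~\cite[Lemma~6]{CBFN15a}: this
product is \emph{nonsplit}, meaning that every two processes have a common incoming
neighbor. To obtain that result, one fixes two processes, traces backward in time
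the two sets of processes they hear from, and assumes that these sets remain
disjoint. One finds a round in which their union does not grow, deduces that neither
set grows, and concludes that both contain a root. Finally, the common neighbor is
used to bound the distance between the new values of each pair of processes, and
validity is checked separately. This is the simplest proof we know of, and later
work relies on the same reduction~\cite{CBFN16,FNS21,BMS26}.

The contributions of this paper are the following.
\begin{enumerate}
\item We give a formula for a point that lies in the range gathered by every
process in $n-1$ rooted rounds. It is the \emph{median} of $2n-1$ numbers, namely
the values of the $n$ processes and those of the $n-1$ roots
(Lemma~\ref{lem:median}). The proof follows one set forward in time: at least $n$
of these numbers are at most the median, and each of them accounts for one more
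process that learns such a value, until all have.

\item We deduce the main theorem of~\cite{CBFN15b} at full strength
(Theorem~\ref{thm:main}). After an update, all values lie in the image of the old
range under the homothety of ratio $1-\varrho$ centered at the median. This gives
contraction and validity together. The two paragraphs that prove
Lemma~\ref{lem:median} and Theorem~\ref{thm:main} are the whole proof, and they
use no outside result.

\item The same argument recovers two further results of~\cite{CBFN15b}. One is the
contraction of $\varrho$-safe algorithms over several gathering phases that
together contain $n-1$ rooted rounds (Theorem~\ref{thm:resiliency}). The other is
$1/Q$-agreement in rooted networks when inputs are multiples of $1/Q$ and midpoints
are rounded to such multiples (Theorem~\ref{thm:rounding}).
\end{enumerate}

The ingredients have precedents. The algorithms and the use of safeness to obtain
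contraction are taken from~\cite{CBFN15b}. Nonsplit graphs were studied by Cao,
Morse, and Anderson~\cite{CMA08} under the name of neighbor-shared graphs. That a
set of informed processes grows when it contains a root is the standard flooding
step; see, e.g., \cite[Lemma~3.2]{EHS23} and~\cite[Section~2]{FN26}. The closest
counting result is due to El-Hayek, Henzinger, and Schmid~\cite[Lemma~3.3]{EHS23}.
In their study of broadcast, they show by a backward argument that a process hears
from more processes than there are rounds whose root it does not hear from.
Lemma~\ref{lem:median} could also be derived from that inequality, and the mere
existence of a common point follows from nonsplitness and Helly's theorem on the
line. Medians of $n$ values padded with $n-1$ others are familiar from Moulin's
voting rules~\cite{Mou80}. What we believe to be new is the choice of the roots'
values as the padding, and the direct proof that it allows.

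Section~\ref{sec:model} fixes the model. Section~\ref{sec:median} proves the lemma
on the median, and Section~\ref{sec:amortized} the main theorem.
Sections~\ref{sec:resiliency} and~\ref{sec:rounding} contain the two extensions,
which the main proof does not need.

\section{Approximate consensus and amortized averaging}\label{sec:model}

We use the model of~\cite{CBFN15b}. The processes $1,\dots,n$, with $n\geq2$,
proceed in synchronous rounds. The \emph{communication graph} of a round is a
directed graph on the processes with a self-loop at every node, and $p$ receives the
message of $q$ in that round if and only if $(q,p)$ is an edge. We write $\In_p(k)$
for the set of incoming neighbors of $p$ in round $k$. A \emph{root} of a graph is a
node with a directed path to every node, and a graph is \emph{rooted} if it has a
root. A \emph{network model} is a nonempty set of communication graphs, from which
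the graph of each round is chosen arbitrarily. It is rooted if all its graphs are.

\subsection{The problem}

Process $p$ has a variable $x_p$, initially in $[0,1]$, and may irrevocably
\emph{decide} on its current value. An algorithm \emph{achieves
$\varepsilon$-agreement} if, in every execution, all processes decide (termination),
the decisions belong to the range of the initial values (validity), and any two of
them differ by at most $\varepsilon$. It \emph{solves approximate consensus} if
this can be done for every $\varepsilon>0$. For $\varepsilon\geq1$ the initial
values will do, so we assume $0<\varepsilon<1$.

\subsection{The algorithms}

An \emph{amortized averaging algorithm} divides time into \emph{macro-rounds} of
$n-1$ rounds. Process $p$ begins each macro-round with the set $V_p=\{x_p\}$. In
round $k$ it sends $V_p$ and performs
\[
V_p\gets\bigcup_{q\in\In_p(k)}V_q\,.
\]
Because of the self-loops, $V_p$ only grows during a macro-round. Let $m_p$ and
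$M_p$ be its minimum and maximum when the macro-round ends. At that point, $p$
replaces $x_p$ by an average $x_p'$ of the gathered values. For
$0<\varrho\leq1/2$, the averaging rule is \emph{$\varrho$-safe} if it always
satisfies
\begin{equation}\label{eq:safe}
\varrho M_p+(1-\varrho)m_p\;\leq\;x_p'\;\leq\;\varrho m_p+(1-\varrho)M_p\,.
\end{equation}
We use nothing else about the rule. In particular, if processes have identifiers,
they may tag the values and let $x_p'$ depend on the tags.

\section{Roots and medians}\label{sec:median}

The median of a list of $2n-1$ numbers is its $n$-th smallest entry, counted with
multiplicity. At least $n$ entries are at most the median, and at least $n$ entries
are at least the median.

\begin{lem}\label{lem:median}
Consider a macro-round that starts with the values $x_1,\dots,x_n$ and whose
communication graphs have roots $r_1,\dots,r_{n-1}$, respectively. Let $c$ be the
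median of the list
\[
x_1,\dots,x_n,\;x_{r_1},\dots,x_{r_{n-1}}\,.
\]
Then $m_p\leq c\leq M_p$ for every process $p$.
\end{lem}

\begin{proof}
Call $p$ \emph{informed} once $V_p$ contains a value at most $c$. Each entry
$x_p\leq c$ in the first part of the list gives a process that is informed from the
start. Each entry $x_{r_k}\leq c$ in the second part gives a round whose root is
informed. Unless all processes are informed already, that round informs a new one,
since a path from the root to an uninformed process has an edge from an informed
process to an uninformed one. At least $n$ entries are at most $c$, so all $n$
processes end up informed, that is, $m_p\leq c$. Reversing the order of the values
gives $M_p\geq c$.
\end{proof}

The median is a tool of the analysis only: processes know neither the roots nor $c$,
and they need not receive $c$. For example, let $x=(0,\frac12,1)$ and take the star
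centered at process~3 followed by the star centered at process~1. The list is
$0,\frac12,1,1,0$ and its median is $\frac12$, while processes 1 and 3 gather only
$\{0,1\}$.

\section{Decision times of amortized averaging algorithms}\label{sec:amortized}

We can now prove the main theorem of~\cite{CBFN15b}.

\begin{thm}\label{thm:main}
In every rooted network model with $n$ processes, an amortized averaging algorithm
with a $\varrho$-safe rule solves approximate consensus. It achieves
$\varepsilon$-agreement in
$(n-1)\big\lceil\log_{\frac1{1-\varrho}}\frac1\varepsilon\big\rceil$ rounds.
\end{thm}

\begin{proof}
Let $[m,M]$ be the range of the values at the start of a macro-round.
Lemma~\ref{lem:median} gives $m\leq m_p\leq c\leq M_p\leq M$ for every $p$, so
by~\eqref{eq:safe},
\begin{equation}\label{eq:homothety}
\varrho c+(1-\varrho)m\;\leq\;x_p'\;\leq\;\varrho c+(1-\varrho)M\,.
\end{equation}
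All new values thus lie in one subinterval of $[m,M]$ of length $(1-\varrho)(M-m)$.
After $\ell$ macro-rounds they lie in a subinterval of the initial range of length
at most $(1-\varrho)^\ell$, and so processes can decide after
$\big\lceil\log_{\frac1{1-\varrho}}\frac1\varepsilon\big\rceil$ macro-rounds.
\end{proof}

If processes know only an upper bound $N\geq n$ and use macro-rounds of $N-1$
rounds, the theorem holds with $N-1$ in place of $n-1$. Indeed,
Lemma~\ref{lem:median} applies to the first $n-1$ rounds of a macro-round, and the
remaining ones only enlarge the sets $V_p$.

\subsection{Two quadratic-time algorithms}

The \emph{mean-value} rule takes the arithmetic mean of the set $V_p$. The
\emph{equal-neighbor} rule, which needs identifiers, counts each gathered value once
for each process it originates from. Both take the mean of at most $n$ numbers with
minimum $m_p$ and maximum $M_p$. Such a mean is at distance at least $(M_p-m_p)/n$
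from both extremes, so both rules are $(1/n)$-safe. Since $1-1/n\leq e^{-1/n}$,
Theorem~\ref{thm:main} bounds their decision times in rooted network models by
$(n-1)\lceil n\ln\frac1\varepsilon\rceil$.

\subsection{The linear-time algorithm}

The \emph{amortized midpoint algorithm} uses the rule $x_p'=(m_p+M_p)/2$, which is
$(1/2)$-safe. It needs no identifiers. Moreover, the extremes of a union are
determined by the extremes of its parts, so it is enough to store and send
$\min V_p$ and $\max V_p$ instead of $V_p$. Theorem~\ref{thm:main} with
$\varrho=1/2$ gives \cite[Theorem~9]{CBFN15b}:

\begin{cor}\label{cor:midpoint}
In every rooted network model with $n$ processes, the amortized midpoint algorithm
solves approximate consensus. It achieves $\varepsilon$-agreement in
$(n-1)\lceil\log_2\frac1\varepsilon\rceil$ rounds, with two values per message.
\end{cor}

\section{Resiliency}\label{sec:resiliency}

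A macro-round may contain fewer than $n-1$ rooted rounds, because processes
underestimate $n$ or because some graphs have no root. The count of
Lemma~\ref{lem:median} can then be continued across updates by moving the threshold.
In this section, macro-rounds have an arbitrary length common to all processes.

\begin{thm}\label{thm:resiliency}
Consider an amortized averaging algorithm with a $\varrho$-safe rule, and a block of
$L$ consecutive macro-rounds in which at least $n-1$ rounds have a rooted graph. If
the values have range $[m,M]$ before the block, then after it they lie in a
subinterval of $[m,M]$ of length $(1-\varrho^L)(M-m)$.
\end{thm}

\begin{proof}
Choose $n-1$ rooted rounds of the block and a root in each. Define $c$ as in
Lemma~\ref{lem:median} from these roots and the values at the start of the block,
and set $b_j=\varrho^jc+(1-\varrho^j)M$, so that $b_0=c$. When $j$ updates have
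taken place in the block, call $p$ informed if $V_p$ contains a value at most $b_j$.
All values stay in $[m,M]$, so by~\eqref{eq:safe} an informed process updates to a
value at most $\varrho b_j+(1-\varrho)M=b_{j+1}$, and remains informed.

The count now goes as before. Processes that start the block with a value at most
$c$ are informed throughout, and each chosen round rooted at one of them informs a
new process unless all are informed. Hence all processes are informed at the end of
the block, and their values after the last update are at most
$b_L=\varrho^Lc+(1-\varrho^L)M$. By symmetry, they are at least
$\varrho^Lc+(1-\varrho^L)m$.
\end{proof}

Suppose that every macro-round contains at least $N-1\geq1$ rooted rounds, as
happens in a rooted network model when processes take $N$ for the number of
processes. With $L=\lceil\frac{n-1}{N-1}\rceil$, the values are then within
$\varepsilon$ of each other after $L\lceil\varrho^{-L}\ln\frac1\varepsilon\rceil$
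macro-rounds. This is the bound of~\cite[Theorem~11]{CBFN15b}. To turn it into a
decision rule, processes need an upper bound on $L$.

\section{Rounding}\label{sec:rounding}

We return to macro-rounds of $n-1$ rounds. Let $Q\geq2$ be an integer, and suppose
that all initial values are multiples of $1/Q$. In the \emph{quantized} amortized
midpoint algorithm, all processes round each midpoint down to a multiple of $1/Q$.
The variant in which they all round up is symmetric.

\begin{thm}\label{thm:rounding}
In every rooted network model with $n$ processes and initial values that are
multiples of $1/Q$, the quantized amortized midpoint algorithm achieves
$1/Q$-agreement in $(n-1)\lceil\log_2Q\rceil$ rounds. Afterwards, the value of each
process changes at most once.
\end{thm}

\begin{proof}
Multiply all values by $Q$, so that they are integers. Rounding
down~\eqref{eq:homothety} with $\varrho=1/2$ places the new values between
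$\lfloor(c+m)/2\rfloor$ and $\lfloor(c+M)/2\rfloor$. This is a subinterval of
$[m,M]$ of length at most $\lceil(M-m)/2\rceil$. As the initial length is at most
$2^{\lceil\log_2Q\rceil}$, after $\lceil\log_2Q\rceil$ macro-rounds all values
belong to $\{a,a+1\}$ for some integer $a$, and they stay in this set. A process
that holds $a$ then computes a midpoint of $a$ or $a+\frac12$, and so keeps $a$
forever.
\end{proof}

This implies \cite[Theorem~12]{CBFN15b}, whose bound of
$\lfloor\log_2(Q-2)\rfloor+2$ macro-rounds, for $Q\geq3$, is never smaller than
$\lceil\log_2Q\rceil$. In particular, at most two distinct values are decided, both
in the range of the initial values.

\end{document}
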